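\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{{\bf Proof:}}{\hfill\rule{1.5mm}{3mm}\vspace{0.1in}}

\begin{document}
\title{Online routing of maximum flows with optimal congestion and a
  mistake bound weighted by connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle\thispagestyle{empty}

\begin{abstract}
When the vertices of an $n$-vertex graph are requested online, each of
them can send one unit of flow to the earlier requests with total
congestion $O(\log n)$.  We show that the same congestion suffices for
each request to send its {\em maximum flow}, that is, as much as it
could send to the earlier requests if it were alone in the network.
Our deterministic algorithm has congestion
$\log_2 n+\log_2\log_2 n+O(1)$ for arbitrary capacities, and
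$\log_2 m+4$ on unweighted graphs with $m$ edges.  A cycle forces
$\log_2 n$ even offline.  If one path per request is enough, we show
that edge connectivity $O(\log n)$ allows all paths to be chosen
edge-disjoint online, which is also tight.

As a consequence, the labels of a graph can be predicted online with
at most $(2+o(1))\log_2 n$ mistakes per cut edge, even when each
mistake is weighted by the edge connectivity between the queried
vertex and the labeled set.  The constant is optimal, and the number
of labels is arbitrary.
\end{abstract}

\section{Introduction}

We study an online routing problem and its use in predicting the
labels of a graph.  A connected undirected graph $G=(V,E)$ with
$n\geq 2$ vertices has a capacity $c_e>0$ on each edge; parallel edges
are represented by adding their capacities.  Distinct vertices
$v_1,v_2,\ldots$, called {\em requests}, arrive one per round, and we
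write $S_t=\{v_1,\ldots,v_t\}$.  In the routing problem, each $v_t$
with $t\geq 2$ must at once be given permanent routes to $S_{t-1}$.
The {\em congestion} is the largest ratio of the total load on an edge
to its capacity.  In the prediction problem, the algorithm guesses the
label $\ell(v_t)$ and is then told it.  The first round is not
counted.  We write $|cut(\ell)|$ for the total capacity of the edges
whose ends have different labels.  All logarithms written $\log$ are
to base 2.

Awerbuch and Azar~\cite{AA}, and independently Chalermsook and
Fakcharoenphol~\cite{CF}, showed that one path per request can be
routed with congestion $O(\log n)$ in any unweighted graph.
Fakcharoenphol and Kijsirikul~\cite{FK} observed that copying the
label at the far end of the path gives $O(\log n)\cdot|cut(\ell)|$
mistakes.  Their routes stay inside one spanning tree, and they
suggested that disjoint paths should help in better connected graphs.
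Later work on prediction made use of connectivity by other means:
$p$-seminorms~\cite{HL}, random spanning trees~\cite{CGVZ}, and the
Ising model~\cite{HPG}.  Section~\ref{sect:comparison} discusses these
results.

We return to the routing problem and ask how much each request can
send before the congestion exceeds a logarithm.  Let $\lambda_t$ be
the value of a maximum flow from $v_t$ to the set $S_{t-1}$.  This is
what $v_t$ could send if there were no other traffic.  It may be far
larger than the connectivity of $G$, and even than the connectivity
between $v_t$ and any single vertex, as when the center of a star
arrives after the leaves.  {\em Can every request send $\lambda_t$
  units, online, with logarithmic congestion in total?}  The maximum
flows themselves will not do.  If the vertices of a cycle arrive in
cyclic order, all $n-1$ of these flows use the same edge.

In Section~\ref{sect:congestion} we prove that the answer is yes, with
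congestion
\[
\log n+\log\log n+O(1)
\]
for all capacities, and that $\log n$ is necessary.  If the flows use
paths with at most $L$ edges, $n$ can be replaced by $L$.  For integer
capacities, each request can be given $\lambda_t$ unsplit paths with
congestion $O(\log n)$.

Connectivity can also be spent on lower congestion instead of more
routes.  In Section~\ref{sect:disjoint} we show that, with one unsplit
path per request, the worst-case congestion of
$\lambda$-edge-connected multigraphs is $\Theta(1+(\log n)/\lambda)$.
In particular, connectivity $32\lceil\log n\rceil$ gives edge-disjoint
paths.

Section~\ref{sect:reduction} adapts the reduction of~\cite{FK} to
flows, and Section~\ref{sect:mistake} derives the mistake bounds.
Throughout, {\em efficient} means using polynomially many arithmetic
operations and evaluations of exponentials and logarithms.

\section{Reduction to routing of flows}
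\label{sect:reduction}

By a {\em flow} we mean a finite collection of walks, each with a
nonnegative amount.  Its {\em value} is the sum of the amounts.  Its
{\em load} on $e$ is the total amount traversing $e$, in either
direction and with multiplicity.  It is {\em feasible} if its load on
each $e$ is at most $c_e$.  Shortening walks to simple paths never
increases a load.

Suppose that a routing algorithm sends a flow of value $d_t$ from
$v_t$ to $S_{t-1}$.  Each walk votes for the label of its last vertex,
with weight equal to its amount.  The deterministic predictor outputs
a label with the largest vote, and the randomized predictor draws a
label in proportion to the votes.  If $d_t=0$, both guess arbitrarily.
Let $M$ be the set of rounds in which the first predictor errs, and
let $p_t$ be the probability that the second errs in round $t$.  The
following is the charging argument of~\cite{FK}.

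\begin{theorem}
\label{thm:reduction}
If the routing has congestion at most $\alpha$, then
\[
\sum_t d_t\,p_t\leq\alpha\cdot|cut(\ell)|
\qquad\mbox{and}\qquad
\sum_{t\in M}d_t\leq 2\alpha\cdot|cut(\ell)|.
\]
\end{theorem}
\begin{proof}
In round $t$, the walks that vote for a wrong label have total amount
$d_tp_t$.  Each of them contains a cut edge, and the cut edges carry
at most $\alpha\cdot|cut(\ell)|$ over all rounds.  This gives the
first bound.  If $t\in M$, some wrong label has at least the vote of
the correct one, so $p_t\geq 1/2$ or $d_t=0$.  This gives the second.
\end{proof}

\section{Congestion bound}
\label{sect:congestion}

Our algorithm takes any flows that are feasible one at a time and
reroutes them so that they fit together.  For an integer $L\geq 1$,
let
\[
\beta(L)=\log L+\log\log(4L)+7.
\]

\begin{theorem}
\label{thm:main}
Suppose that in each round $t\geq 2$ we are handed a feasible flow
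from $v_t$ to $S_{t-1}$ made of simple paths.  An efficient
deterministic online algorithm can replace it by a flow of the same
value from $v_t$ to $S_{t-1}$, so that the total congestion is at most
\begin{itemize}
\item[(a)] $\beta(L)$, if the given paths are known to have at most
  $L$ edges;
\item[(b)] $\log m+4$, if the capacities are integers with sum $m$.
\end{itemize}
\end{theorem}

\subsection{The algorithm}

At both ends of every edge we keep a {\em reserve} of unused walks
that lead to earlier requests.  New flow follows the given paths, but
leaves them through the reserves that it meets.  The new request then
restocks those reserves with walks leading back to itself, and it
returns more than it took.  The reserves of a busy edge therefore
grow, and less and less flow gets past them.  Exponentially growing
edge weights are standard in online routing~\cite{AAP,AAFPW}, where
they serve as prices.  Here a weight measures a stock of routes.

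The growth is governed by the function $g:(-\infty,1)\to[0,\infty)$
given by
\[
g(z)=0\quad(z\leq 0),\qquad\qquad
1+g(z)=\frac{2^z}{2-2^z}\quad(0\leq z<1).
\]
On $(0,1)$ the derivative of $\log(1+g)$ equals $2+g$.  Hence
$g'=(\ln 2)(1+g)(2+g)$ is positive and increasing there, and $g$ is
nondecreasing and convex on all of $(-\infty,1)$.  Integrating, and
writing $z^+=\max(z,0)$, we get
\begin{equation}
\label{eq:ode}
2z^+ +\int_{-\infty}^{z}g(y)\,dy=\log(1+g(z))\qquad(z<1).
\end{equation}

The algorithm has two parameters $\eta,\varepsilon\geq 0$, and it
maintains a number $s_e\geq 0$ for each edge.  For each end $u$ of
$e$, the reserve $R(e,u)$ is a flow of value $c_es_e$ from $u$ to the
vertices requested so far.  The {\em weight} of $e$ is
$w_e=s_e+\varepsilon$.  The two parts of the theorem differ only in
the initial state.
\begin{itemize}
\item[(a)] Take $\eta=1/\log(4L)$, $\varepsilon=\eta/(2L)$ and
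  $s_e=0$.  All reserves are empty.
\item[(b)] Take $\eta=\varepsilon=0$ and $s_e=1/(2m)$.  The reserve
  $R(e,u)$ is a simple path from $u$ to $v_1$ with amount $c_es_e$.
\end{itemize}

Consider round $t$.  Below, $s_e$ and $w_e$ denote the values at the
start of the round.  Let $Q=(u_0,e_1,u_1,\ldots,e_k,u_k)$ be one of
the given paths, with amount $q_Q$, where $u_0=v_t$ and
$u_k\in S_{t-1}$.  The {\em return path} from $u_j$ is the part of $Q$
from $u_j$ back to $v_t$.  Define
\[
z(Q,e_j)=1-2\sum_{i<j}w_{e_i}-w_{e_j}.
\]
This is less than 1, as weights are positive.  Each of the following
steps is completed for all given paths $Q$ before the next step
begins.

\begin{enumerate}
\item {\em Route.}  Send the amount $(1-\eta)q_Q$ along $Q$.  It
  passes the reserves in the order
  \[
  R(e_1,u_0),\ R(e_1,u_1),\ R(e_2,u_1),\ R(e_2,u_2),\ \ldots,\ R(e_k,u_k).
  \]
  At each reserve of $e_j$, withdraw walks of total amount
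  $q_Qs_{e_j}$, or the amount still travelling if that is smaller,
  splitting the amount of a walk if needed.  That much flow leaves $Q$
  and continues along the withdrawn walks.  Any flow that remains at
  the end stops at $u_k$.
\item {\em Refill.}  Replace each withdrawal by the same amount of the
  return path from the vertex where it was made.
\item {\em Grow.}  For each edge $e$ of $Q$ and each end $u$ of $e$,
  add to $R(e,u)$ the return path from $u$ with amount
  $q_Q\,w_e\,g(z(Q,e))$.
\end{enumerate}
The output is the flow of Step 1, multiplied by $1/(1-\eta)$.

Feasibility gives $\sum_{Q\ni e}q_Q\leq c_e$, so no reserve is
overdrawn.  All withdrawals precede all deposits, so the withdrawn
walks end in $S_{t-1}$.  Thus the output is a flow from $v_t$ to
$S_{t-1}$ of the required value.  The two reserves of $e$ end the
round with equal values, and the new weight of $e$ is
\begin{equation}
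\label{eq:update}
w'_e=w_e\Bigl(1+\sum_{Q\ni e}\frac{q_Q}{c_e}\,g(z(Q,e))\Bigr).
\end{equation}
Each given path adds $O(n)$ simple paths to the reserves, so the
algorithm is efficient.

\subsection{Analysis}

We show that the weights stay bounded, and that the load of an edge is
paid for by the growth of its weight.

\begin{lemma}
\label{lem:weight}
At all times, $w_e\leq 1/\ln 2$.
\end{lemma}
\begin{proof}
This holds initially.  By (\ref{eq:update}), $w'_e$ is a convex
combination of $w_e$ and the numbers $w_e(1+g(z))$ with $z=z(Q,e)$.
If $z\leq 0$, such a number equals $w_e$.  Otherwise
$0<z\leq 1-w_e$, and
\[
w_e(1+g(z))\leq w_e(1+g(1-w_e))=\frac{w_e}{2^{w_e}-1}\leq\frac{1}{\ln 2}.
\]
The lemma follows by induction on the rounds.
\end{proof}

Let $A_e$ be the load on $e$ of all flows produced so far in Step 1,
plus the load on $e$ of all walks now held in all reserves.

\begin{lemma}
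\label{lem:load}
In one round, $A_e$ increases by at most
$c_e\bigl(\log(w'_e/w_e)+w'_e-w_e\bigr)$.
\end{lemma}
\begin{proof}
Moving a walk from a reserve into a route does not change $A_e$.  So
$A_e$ increases only through travel along, and return paths on, the
given paths that contain $e$.  Fix such a path $Q$, with $e=e_j$, and
abbreviate $s_i=s_{e_i}$, $w_i=w_{e_i}$ and $z_i=z(Q,e_i)$.

In Step 1, the amount that crosses $e_j$ along $Q$ is
\[
q_Q\Bigl(1-\eta-2\sum_{i<j}s_i-s_j\Bigr)^+
=q_Q\bigl(z_j-\eta+(2j-1)\varepsilon\bigr)^+\leq q_Q\,z_j^+ .
\]
The inequality holds because $(2j-1)\varepsilon\leq\eta$ in both cases
(a) and (b).  A return path of Step 2 uses $e_j$ only if it replaces a
withdrawal made after crossing $e_j$.  Hence Step 2 also adds at most
$q_Qz_j^+$.  Step 3 adds
\[
q_Q\Bigl(w_j\,g(z_j)+\sum_{i>j}2w_i\,g(z_i)\Bigr).
\]
The intervals $[z_i-w_i,\,z_i+w_i]$ for $i>j$ have disjoint interiors
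and lie to the left of $z_j$.  Since $g$ is convex, $2w_ig(z_i)$ is at
most the integral of $g$ over the $i$-th interval.  Since $g\geq 0$,
the sum over $i>j$ is at most $\int_{-\infty}^{z_j}g$.  By
(\ref{eq:ode}), the three steps together add at most
\[
q_Q\log(1+g(z_j))+q_Q\,w_e\,g(z_j).
\]

Now sum over all $Q\ni e$.  By (\ref{eq:update}), the second terms add
up to $c_e(w'_e-w_e)$.  For the first terms, apply Jensen's inequality
to the concave function $y\mapsto\log(1+y)$, with weights $q_Q/c_e$
and the remaining weight on $y=0$.  They add up to at most
$c_e\log(w'_e/w_e)$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
Let $w^0$ be the common initial weight and $A^0_e$ the initial value
of $A_e$.  The bounds of Lemma~\ref{lem:load} telescope, and
Lemma~\ref{lem:weight} gives
\[
A_e\leq A_e^0+c_e\Bigl(\log\frac{1}{w^0\ln 2}+\frac{1}{\ln 2}\Bigr)
\leq A_e^0+c_e\Bigl(\log\frac{1}{w^0}+2\Bigr).
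\]
In case (b), the initial reserves are simple paths of total amount 1,
so $A^0_e\leq 1\leq c_e$.  With $w^0=1/(2m)$, the congestion is at
most $\log m+4$.

In case (a), $A^0_e=0$ and $w^0=\eta/(2L)$.  Put $a=\log L$, so that
$\eta=1/(a+2)$.  After scaling by $1/(1-\eta)$, the congestion is at
most
\[
\bigl(a+\log(a+2)+3\bigr)\Bigl(1+\frac{1}{a+1}\Bigr)
\leq a+\log(a+2)+3+\frac{2a+4}{a+1}\leq\beta(L),
\]
where we used $\log(a+2)\leq a+1$.
\hfill\rule{1.5mm}{3mm}\vspace{0.1in}

The proof does not use that the paths of a round share their first
vertex.  The theorem therefore also holds when a round brings a set of
new requests, with any feasible flow from them to the earlier ones.

\subsection{Maximum flows}

We can now answer the question of the introduction.

\begin{theorem}
\label{thm:maxflow}
There is an efficient deterministic online algorithm that sends
$\lambda_t$ units from each $v_t$ to $S_{t-1}$ with congestion at most
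$\beta(n)$.  On unweighted graphs with $m$ edges, there is one with
congestion at most $\log m+4$.  On the unweighted cycle with
$n=m=2^k\geq 4$, some request sequence forces congestion $\log n$,
even offline.
\end{theorem}
\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:main} to path
decompositions of maximum flows.  For the lower bound, number the
vertices of the cycle $0,\ldots,n-1$.  Request $0$, and then, in
phases $j=1,\ldots,k$, the $2^{j-1}$ odd multiples of $n/2^j$.  A
request of phase $j$ has $\lambda_t=2$ and is at distance at least
$n/2^j$ from all earlier requests.  Each phase thus adds at least $n$
to the sum of the loads of the $n$ edges.
\end{proof}

The flows can be rounded online by the method of pessimistic
estimators~\cite{Rag}.

\begin{theorem}
\label{thm:integral}
For integer capacities, an efficient deterministic online algorithm
gives each $v_t$ a list of $\lambda_t$ paths to $S_{t-1}$, so that
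each edge $e$ lies on at most $\frac32\beta(n)c_e+2\log n$ paths in
total.
\end{theorem}
\begin{proof}
Take the flow of Theorem~\ref{thm:maxflow} for round $t$.  Contract
$S_{t-1}$ to a sink, cancel flow in opposite directions, and orient
each edge so that its net flow $f_e$ is nonnegative.  We choose an
integral flow $F$ of value $\lambda_t$ in this oriented graph.  On
edges inside $S_{t-1}$ we set $f_e=F_e=0$.

Let $X_e$ and $Y_e$ be the sums of $F_e$ and of $f_e$ over the
previous rounds, and let $\Phi=\sum_e 2^{X_e-3Y_e/2}$.  Let $a_e$ be
the affine function that agrees with $y\mapsto 2^y$ at
$\lfloor f_e\rfloor$ and $\lfloor f_e\rfloor+1$.  Choose $F$ to
minimize
\[
\sum_e 2^{X_e-3(Y_e+f_e)/2}\,a_e(F_e)
\qquad\mbox{subject to}\qquad
\lfloor f_e\rfloor\leq F_e\leq\lfloor f_e\rfloor+1 .
\]
This is a minimum-cost flow problem with integer bounds and demand.
It has an integral optimum, whose cost is the new value of $\Phi$.
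The flow $f$ is a candidate, and
\[
a_e(f_e)=2^{\lfloor f_e\rfloor}(1+f_e-\lfloor f_e\rfloor)
\leq\exp(f_e)\leq 2^{3f_e/2}.
\]
So $\Phi$ never exceeds its initial value $|E|\leq n^2$.  Hence
$X_e\leq\frac32Y_e+2\log n$ at all times, while
$Y_e\leq\beta(n)c_e$.  Finally, decompose $F$ into $\lambda_t$ paths
and discard any cycles.
\end{proof}

\section{Edge-disjoint routes}
\label{sect:disjoint}

We now consider the original problem of~\cite{AA,FK}, with one unsplit
path per request, in a $\lambda$-edge-connected multigraph.  Scaling
down Theorem~\ref{thm:maxflow} gives fractional congestion
$\beta(n)/\lambda$, but the rounding above adds $2\log n$.  We avoid
this loss by never reusing an edge, and by placing the estimator on
the vertices that are still waiting.

We use the theorem of Nash-Williams and Tutte~\cite{NW,Tut} that a
$2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees.
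Such trees can be found in polynomial time by matroid partition.

\begin{theorem}
\label{thm:disjoint}
In a $\lambda$-edge-connected multigraph, an efficient deterministic
online algorithm joins each request to an earlier one by a single
path, so that each edge lies on at most
\[
\bigl\lceil\, 32\lceil\log n\rceil/\lambda\,\bigr\rceil
\]
paths.  For every $\lambda$ and every $n=2^k\geq 4$, some such
multigraph forces congestion $\lceil(\log n)/(\lambda+1)\rceil$.
\end{theorem}
\begin{proof}
Let $K=8\lceil\log n\rceil$.  After replacing each edge by
$\lceil 4K/\lambda\rceil$ copies, it suffices to find edge-disjoint
routes in a $4K$-edge-connected multigraph.

Take $2K$ edge-disjoint spanning trees and pair them.  As Jaeger
observed~\cite{Jae}, each pair $T,T'$ contains a closed trail through
all vertices.  Indeed, add to $T$ each edge of $T'$ that has on either
side an odd number of the odd-degree vertices of $T$; the result is
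connected and has even degrees.  Marking one visit to each vertex cuts
the trail into $n$ pieces, which we call {\em links}.  We obtain $K$
cycles of links, each passing through every vertex once, and all links
are edge-disjoint.

The requests so far cut each cycle into {\em segments}.  After the
first request, each cycle is one segment of $n$ links.  A new request
$v$ splits one segment of cycle $j$ in two.  Let $I_j$ be the part
with fewer links, breaking ties arbitrarily.  We route $v$ along one
$I_j$ that is still unused.  In this way every segment is always
either wholly used or wholly unused.  We must show that $j$ can be
chosen so that no later request runs out of unused segments.

For an unrequested vertex $u$, let $b(u)$ be the number of cycles in
which its segment is used.  Let $h(u)$ be the number of times, over
all rounds and all $j$, that $u$ has been an inner vertex of $I_j$.
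Each such event at least halves the number of links in one of its
segments, so $h(u)\leq K\log n$.  We maintain
\[
\Psi=\sum_{u\ \mathrm{unrequested}}2^{\,b(u)-3h(u)/K}<n,
\]
which holds after the first request.  It implies
$b(u)<4\log n\leq K/2$ for every unrequested $u$.  So when $v$
arrives, more than $K/2$ of $I_1,\ldots,I_K$ are unused.

Suppose that we pick one of these uniformly at random.  If $u$ is an
inner vertex of exactly $r$ of $I_1,\ldots,I_K$, then $h(u)$ rises by
$r$, while $b(u)$ rises by one with probability at most $2r/K$ and is
otherwise unchanged.  In expectation, the term of $u$ is multiplied by
at most
\[
(1+2r/K)\,2^{-3r/K}\leq\bigl(\exp(2)/8\bigr)^{r/K}\leq 1.
\]
The term of $v$ disappears.  Hence some choice does not increase
$\Psi$, and the algorithm takes it.

For the lower bound, repeat each edge of the $n$-cycle
$\lceil\lambda/2\rceil$ times and use the sequence from
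Theorem~\ref{thm:maxflow}.  The routes have total length at least
$(n\log n)/2$, and there are at most $n(\lambda+1)/2$ edges.
\end{proof}

\section{Mistake bound}
\label{sect:mistake}

Call a set of vertices a {\em $(k,L)$-cluster} if any two of its
members are joined in $G$ by a feasible flow of value $k$ on paths
with at most $L$ edges.  Let $N(k,L)$ be the least number of
$(k,L)$-clusters that partition $V$.

\begin{theorem}
\label{thm:mistake}
For every set of labels, there are an efficient deterministic
predictor and an efficient randomized predictor that satisfy,
respectively,
\[
\sum_{t\in M}\lambda_t\leq 2\beta(n)\cdot|cut(\ell)|
\qquad\mbox{and}\qquad
\sum_t\lambda_t\,p_t\leq\beta(n)\cdot|cut(\ell)|.
\]
For every $L$, there is also an efficient deterministic predictor
whose number of mistakes is at most
\begin{equation}
\label{eq:cover}
\inf_{k>0}\Bigl(N(k,L)-1+\frac{2\beta(L)}{k}\cdot|cut(\ell)|\Bigr).
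\end{equation}
\end{theorem}
\begin{proof}
The first claim combines Theorems~\ref{thm:reduction}
and~\ref{thm:maxflow}.  For the second, give the algorithm of
Theorem~\ref{thm:main}(a) a feasible flow of the largest possible
value $d_t$ on paths with at most $L$ edges.  Such a flow is found by
a linear program on $L+1$ layered copies of $V$.  Fix $k$ and an
optimal partition.  Only the first request in each cluster can have
$d_t<k$, and one of these first requests is $v_1$.  By
Theorem~\ref{thm:reduction}, at most $2\beta(L)|cut(\ell)|/k$ mistakes
have $d_t\geq k$.
\end{proof}

Both leading constants in the first claim are optimal.  On the
unweighted cycle with $n=2^k$, give opposite labels to two antipodal
vertices, request them first, and put one cut edge uniformly at random
in each half.  Binary search in the two halves produces $2(\log n-1)$
labels that are independent fair coins.  So, for some labeling, a
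given deterministic predictor makes $2(\log n-1)$ mistakes, and a
given randomized one makes at least $\log n-1$ in expectation.  In
this example $\lambda_t=|cut(\ell)|=2$.

\subsection{Comparison to previous bounds}
\label{sect:comparison}

\begin{itemize}
\item
The tree routing of~\cite{AA,CF} sends one unit per request, and it
yields the bound $O(\log n)\cdot|cut(\ell)|$ of~\cite{FK}.  Herbster,
Lever and Pontil~\cite{HLP} obtain a similar bound by flattening a
tree into a path.  Running these algorithms on a packing of spanning
trees gains a factor of the order of the edge connectivity of $G$, but
a single pendant edge removes that gain.  Our bounds use the
connectivity of each request separately.

\item
General online and oblivious routing algorithms~\cite{AAFPW,Rac} come
within a factor $O(\log n)$ of the best offline congestion.  Here the
offline congestion can itself be $\log n$, so those guarantees give
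nothing better than $O(\log^2 n)$.  Online path packing has load
logarithmic in the path length~\cite{AAP,EM}, but it may reject
requests.  Edge-disjoint paths between prescribed pairs can be found
online in expanders; see Dragani\'c and Nenadov~\cite{DN}.
Theorem~\ref{thm:disjoint} needs no expansion, because it is free to
choose the far endpoint.

\item
Herbster~\cite{Her} proves the mistake bound
$\mathcal N(\rho)+4\rho\,|cut(\ell)|+1$, where $\mathcal N(\rho)$ sets
of resistance diameter $\rho$ cover $V$.  The electrical flow with
unit potential difference is feasible, so
$N(1/\rho,n)\leq\mathcal N(\rho)$.  Thus (\ref{eq:cover}) with $L=n$
is never larger than his bound by more than a factor $O(\log n)$,
whereas the bound of~\cite{FK} can be larger by a polynomial factor.
For two cliques with different labels joined by a perfect matching,
the bound of~\cite{FK} is of order $n\log n$, and (\ref{eq:cover})
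with $L=2$ is a constant.

\item
The closest mistake bound is that of Herbster and Lever~\cite{HL}, who
also use clusters joined by $k$ short disjoint paths.  Their
logarithmic bound is quadratic in $|cut(\ell)|/k$, and ours is linear.
Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{CGVZ} bound the
expected number of mistakes by a logarithmic factor times
$\sum_{e\in cut(\ell)}c_eR_e$, where $R_e$ is the effective
resistance.  For an example, take two paths with edges of capacity
$k$, give them different labels, and join them by $k^2$ unit rungs
spaced $k$ edges apart.  Each rung has $R_e\geq 1/3$.  Both of these
bounds are $\Omega(k^2)$, and ours is $O(k\log k)$.

Our bounds do not dominate the earlier ones on every instance.  Those
based on resistance can be smaller when the resistances are small, and
the per-cluster bounds of Herbster, Pasteris and Ghosh~\cite{HPG} are
optimal on each individual tree.
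\end{itemize}

\section{Open questions and discussions}

For arbitrary capacities, our upper and lower bounds on the congestion
differ by $\log\log n+O(1)$.  The extra term comes from starting with
empty reserves, and it disappears on unweighted graphs with $O(n)$
edges.  We do not know whether it is ever needed.  For unsplit paths,
Theorems~\ref{thm:maxflow} and~\ref{thm:integral} place the best
coefficient of $\log n$ between $1$ and $7/2$.

The edge connectivity that guarantees edge-disjoint routes lies
between $(1-o(1))\log n$ and $32\lceil\log n\rceil$.  Finding its
leading constant seems to require routes that are not confined to
cycles fixed in advance.

Finally, our two routing theorems may have a common generalization.
Is there a constant $C$ such that, in every multigraph, each request
can be given $\lfloor\lambda_t/(C\log n)\rfloor$ paths online, with
all paths of all requests edge-disjoint?

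\end{document}
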